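\documentclass[citeauthoryear]{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Random Dictatorship, Posted Menus and Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study truthful-in-expectation mechanisms for players who have unbounded values and a limited ability to pay. Suppose that valuations are unrestricted, that there are at least three outcomes, and that the mechanism is onto (each outcome can be made arbitrarily likely). We show that, outside a null set of profiles, a player with bounded payments controls a fixed share of the probability, spends it on a posted menu of priced lotteries, and has no influence on the remaining share. When all payments are bounded, this characterizes the onto mechanisms up to ties and extends Hylland's random dictatorship theorem to mechanisms with money.

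The splitting holds whenever the player's payment is sublogarithmic in her values, and it can fail for every positive multiple of the logarithm. It follows from a decomposition of the onto mechanisms for linear valuations over an arbitrary polytope.

We apply these results to finite private budgets, with deterministic payments, individual rationality and no subsidies. A mechanism that is onto at every budget profile must, up to ties, ignore the reported budgets, and each payment depends only on the payer's own valuation.
\end{abstract}

\section{Introduction}

Payments allow a mechanism to weigh the preferences of one player against those of another. Without them, every onto, deterministic and truthful rule for three or more outcomes is dictatorial (\cite{Gibbard73} and \cite{Satterthwaite}). With unlimited payments every affine maximizer is implementable, and \cite{Roberts} showed that on the unrestricted domain there are no other such rules. A player with a budget lies between these extremes. She can pay, but her values may far exceed her funds.

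\cite{Mualem} extended the cyclic-monotonicity condition of \cite{Rochet} to deterministic mechanisms with hard budgets. As an application, she showed that a single finite budget, even a publicly known one, rules out every affine maximizer with positive weights for two or more players. \cite{MMP} obtained fixed-price dictatorships for deterministic onto mechanisms on a broad class of non-quasi-linear domains. These results suggest that a designer who faces budgets should turn to lotteries, and they raise the question of what lotteries can implement.

Randomization is known to help in some budgeted settings. For multi-unit auctions, \cite{DLN} showed that no deterministic truthful mechanism is individually rational and Pareto optimal when budgets are private, while \cite{BCMX} gave a randomized one for a divisible good. For heterogeneous items, \cite{DHS} ruled out randomized mechanisms as well. These impossibility proofs rely on Pareto optimality and do not describe the remaining truthful mechanisms.

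Such descriptions are known when there is no money at all. \cite{Gibbard77} characterized the truthful lotteries for ordinal reports. For cardinal reports and at least three outcomes, \cite{Hylland} proved that a truthful and unanimous rule is a random dictatorship (see also \cite{DPS} and \cite{Nandeibam}). \cite{BBS} studied cardinal rules that need not be unanimous. One can apply Hylland's theorem to a budgeted mechanism by scaling up the values until the budgets become negligible. This describes only a limit. It says nothing about values that are comparable to the budgets, which is where one would expect payments to be useful.

In this paper we determine the mechanism at all scales. On the unrestricted domain with at least three outcomes, an onto truthful-in-expectation mechanism in which player~1 has bounded payments satisfies
\[
f(v)=\alpha\, g_1(v_1)+(1-\alpha)\, g_0(v_2,\ldots,v_n)\qquad\mbox{for almost every } v .
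\]
Here $\alpha$ is a constant, $g_1$ is the choice of player~1 from a fixed menu of priced lotteries, and $g_0$ is a truthful rule for the others. The other players may have unlimited funds. We assume neither efficiency, unanimity nor continuity, and the size of the budget is irrelevant.

Our second contribution is the exact growth rate of payments at which this conclusion breaks down. It holds if the payment of player~1 is $o(\log|v_1|)$. It fails for a mechanism whose payments are at most $\delta\log(2+|v_\ell|)$, for any given $\delta>0$. The scaling limit of that mechanism is a random dictatorship, so the limit alone cannot decide the question.

Our third contribution identifies the exceptions for linear valuations over any finite set of outcomes. In an onto mechanism, a player with sublogarithmic payments can interact with the others only on yes/no issues that split off from the decision problem. Finally, we characterize the mechanisms for finite private budgets that are onto at every budget profile, and derive a strong form of revenue equivalence.

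All of these results use unbounded valuations over a common outcome. They do not address bounded domains or the usual auction domains.

The proof starts from a symmetry of the cross derivatives of $f$, which is a form of the equation that \cite{John} associated with line integrals. Related transport identities were recently used by \cite{ChenWang}, for two agents without money, to show that an agent's options form a Minkowski summand of the feasible body. Our Claim~\ref{clm:linear} is in the same spirit. The main new steps concern prices: an inequality between line integrals (Claim~\ref{clm:lines}) and a Liouville-type lemma for functions of sublogarithmic growth (Lemma~\ref{lem:liouville}).

\subsection{Organization of this paper}
Section~\ref{sec:warm} presents the model and treats one player. Section~\ref{sec:main} states the characterizations, and Section~\ref{sec:rev} derives revenue equivalence. Section~\ref{sec:ex} gives examples, including the one at the logarithmic threshold. The longer proofs are in the Appendix.

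\section{Warm-up: Characterizing Mechanisms for One Player}\label{sec:warm}

\subsection{The Model}
There are $n$ players and a finite set $\mathcal{A}\subset\R^d$ of outcomes, with convex hull $Q$. Player $\ell$ has a valuation $v_\ell\in\R^d$ and values outcome $a$ at $\ip{v_\ell}{a}$. Players are risk neutral, so a lottery matters only through its mean in $Q$. The {\it unrestricted domain} with $m$ outcomes is the case where $d=m$ and $\mathcal{A}$ is the standard basis. Then $Q$ is the simplex of all lotteries. We write $|\cdot|$ for the Euclidean norm, and ``almost every'' refers to Lebesgue measure.

A mechanism consists of a social choice function $f:(\R^d)^n\to Q$ and expected payments $p:(\R^d)^n\to\R^n$.

\begin{definition}
The mechanism $(f,p)$ is {\rm truthful} if for all $\ell$, $v$ and $v'_\ell$,
\[
\ip{v_\ell}{f(v)}-p_\ell(v)\ \ge\ \ip{v_\ell}{f(v'_\ell,v_{-\ell})}-p_\ell(v'_\ell,v_{-\ell}).
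\]
It is {\rm onto} if every vertex of $Q$ is in the closure of the range of $f$. Player $\ell$ is {\rm constrained} if $|p_\ell(v)|\le b(|v_\ell|)$ for all $v$, where $b$ is nondecreasing and $b(r)=o(\log r)$ as $r\to\infty$.
\end{definition}

In particular, a player who has a finite budget and receives no subsidies is constrained.

\subsection{Presentation Assumptions}\label{sec:pres}
Subtracting $p_\ell(0,v_{-\ell})$ from $p_\ell(v)$ preserves truthfulness and at most doubles $b$. We therefore assume that $p_\ell(0,v_{-\ell})=0$. Let $U_\ell(v)=\ip{v_\ell}{f(v)}-p_\ell(v)$. As in \cite{Rochet}, truthfulness means that $U_\ell$ is convex in $v_\ell$ with subgradient $f(v)$. Thus $f$ is monotone in $v_\ell$, the function $U_\ell$ is Lipschitz in $v_\ell$ with a constant that depends only on $Q$, and
\begin{equation}\label{eq:env}
U_\ell(v)=\int_0^1\ip{v_\ell}{f(tv_\ell,v_{-\ell})}\,dt,\qquad p_\ell(v)\ge0 .
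\end{equation}

On the unrestricted domain, (\ref{eq:env}) gives $U_\ell\ge0$ for nonnegative $v_\ell$. A mechanism that is defined only for nonnegative valuations extends to all valuations: if a report has a negative entry, add the constant to all its entries that makes the smallest one zero. The extension remains truthful and onto, and constrained players remain constrained. Our results therefore cover nonnegative valuations as well.

The next lemma removes the need for a measurability assumption and will take care of ties.

\begin{lemma}\label{lem:ties}
Let $(f,p)$ be truthful.
\begin{enumerate}
\item The functions $f$ and $U_\ell$ are Lebesgue measurable.
\item Let $\D$ be a correspondence with a closed graph and nonempty compact convex values. If $f(v)\in\D(v)$ for almost every $v$, then this holds for every $v$.
\end{enumerate}
\end{lemma}

\subsection{The Characterization}
Consider the unrestricted domain. A {\it menu} is a convex lower semicontinuous function $c:Q\to[0,\infty)$ with minimum $0$. It offers lottery $q$ at price $c(q)$. The {\it demand} of valuation $x$ is
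\[
\D_c(x)=\mathop{\rm argmax}_{q\in Q}\ \{\ip{x}{q}-c(q)\}.
\]
This is the subdifferential of the maximum value, so it has a closed graph and compact convex values.

\begin{proposition}\label{prop:menu}
Let $n=1$ and $B<\infty$. A rule $g$ on the unrestricted domain is onto and truthful with payments at most $B$ if and only if there is a menu $c\le B$ with $g(x)\in\D_c(x)$ for every $x$. The payment is then $c(g(x))$.
\end{proposition}

\begin{proof}
Given the mechanism, let $c(q)=\sup_x\{\ip{x}{q}-U(x)\}\ge0$. Since $g(x)$ is a subgradient of $U$, we have $c(g(x))=p(x)$ and $g(x)\in\D_c(x)$. In particular $c(g(0))=0$. Since $g$ is onto, lower semicontinuity gives $c(a)\le B$ for every outcome $a$. Convexity then gives $c\le B$ on $Q$.

Conversely, choosing from a menu is truthful. Comparing $g(ta)$ with the sure outcome $a$ shows that $g(ta)$ gives $a$ probability at least $1-B/t$. So $g$ is onto.\qed
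\end{proof}

\section{Characterizing Randomized Mechanism Design with Budgets}\label{sec:main}

\subsection{Linear Valuations}
For a vertex $a$ of $Q$, let $C_a$ be the open convex cone of valuations whose unique maximizer on $Q$ is $a$. Let $\mathcal{E}$ contain one nonzero direction vector for each parallel class of edges of $Q$.

\begin{definition}
A direction $\eta\in\mathcal{E}$ is an {\rm issue} if no cone $C_a$ meets the hyperplane $\eta^\perp$.
\end{definition}

Informally, a player's favorite outcome always reveals whether she is for or against $\eta$. If any subset of $d$ public projects may be built, then $Q$ is a cube and the issues are the projects.

\begin{theorem}\label{thm:linear}
Let $(f,p)$ be truthful and onto, and let $S$ be a set of constrained players. There are bounded measurable functions $g_\ell,g_0$ with values in $\R^d$, and $\gamma_\eta$ with values in $\R$, such that for almost every $v$,
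\[
f(v)=\sum_{\ell\in S}g_\ell(v_\ell)+g_0(v_{-S})+\sum_{\eta\ {\rm an\ issue}}\gamma_\eta\big(\ip{\eta}{v_1},\ldots,\ip{\eta}{v_n}\big)\,\eta .
\]
\end{theorem}

We may always replace $Q$ by the closed convex hull of the range of $f$, provided that this hull is a polytope. With this replacement, Theorem~\ref{thm:linear} covers every truthful mechanism with a finite range.

\subsection{Unrestricted Valuations}
A simplex with at least three vertices has no issues. Indeed, if $a,a',a''$ are distinct outcomes, then the valuation $a''$ lies in $C_{a''}$ and is orthogonal to $a-a'$. In this case the terms of the decomposition are themselves mechanisms.

\begin{theorem}\label{thm:split}
Consider the unrestricted domain with $m\ge3$. Let $(f,p)$ be truthful and onto, and let $S$ be a set of constrained players. There are constant weights $\alpha_0,\alpha_\ell\ge0$ of sum one such that
\begin{equation}\label{eq:split}
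f(v)=\sum_{\ell\in S}\alpha_\ell\, g_\ell(v_\ell)+\alpha_0\, g_0(v_{-S})\qquad\mbox{for almost every } v.
\end{equation}
Here $g_\ell$ is the rule of a truthful onto mechanism for one constrained player, and $g_0$ is the rule of a truthful onto mechanism for the players outside $S$. Terms of weight zero are omitted, and $\alpha_0=0$ if $S$ contains all players.

Conversely, every such mixture of mechanisms is truthful and onto, and the players in $S$ are constrained in it.
\end{theorem}

The null set is needed, since one player may break the ties of another. If $f$ is deterministic, only one weight can be positive. Each constrained player is then either ignored or decides alone, almost everywhere. For $m\ge3$ this recovers the impossibility of affine maximizers in \cite{Mualem}.

\subsection{Private Budgets}
We now take the model of \cite{Mualem} and allow the outcome to be a lottery. Player $\ell$ has a valuation in $\R^m_+$ and a budget $B_\ell$ in a nonempty set $\mathcal{B}_\ell\subseteq[0,\infty)$. A singleton $\mathcal{B}_\ell$ represents a public budget. The reports determine a lottery $f(v,B)$ and deterministic payments $p(v,B)$. We call $f$ {\it implementable} if some $p$ satisfies the following conditions.
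\begin{enumerate}
\item {\bf (IC)} No player gains from a misreport of her valuation and budget whose payment is within her true budget.
\item {\bf (IR)} $p_\ell(v,B)\le\ip{v_\ell}{f(v,B)}$.
\item {\bf (BF)} $p_\ell(v,B)\le B_\ell$.
\item {\bf (NPT)} $p_\ell(v,B)\ge0$.
\end{enumerate}

\begin{theorem}\label{thm:private}
Let $m\ge3$. Suppose that $f$ is implementable and that $f(\cdot,B)$ is onto for every budget profile $B$. Then there are weights $\alpha_1,\ldots,\alpha_n\ge0$ of sum one, and menus $c_\ell$ with $\alpha_\ell c_\ell\le\inf\mathcal{B}_\ell$, such that
\begin{equation}\label{eq:private}
f(v,B)\in\sum_{\ell=1}^n\alpha_\ell\,\D_{c_\ell}(v_\ell)\qquad\mbox{for every $v$ and every $B$.}
\end{equation}
Conversely, for any such weights and menus and any choices $g_\ell(x)\in\D_{c_\ell}(x)$, the function $\sum_\ell\alpha_\ell g_\ell(v_\ell)$ is implementable and onto.
\end{theorem}

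Thus the mechanism is a random dictatorship with posted menus. Neither the weights nor the menus respond to any report. When all budgets are zero the menus are free, and we obtain a version of Hylland's theorem.

\begin{remark}
If payments may be random, or if budgets cannot be over-reported, Theorem~\ref{thm:split} still applies at each budget profile at which $f$ is onto. We do not claim in these models that the weights are independent of the budgets. For instance, without over-reporting it is truthful to let the richest player dictate for free.
\end{remark}

\section{Revenue Equivalence with Budgets}\label{sec:rev}

The characterization determines the payments as well. Apart from ties, the reports of a player's rivals have no effect on what she pays.

\begin{theorem}\label{thm:rev}
Under the hypotheses of Theorem~\ref{thm:private}, let $p$ be any payment function that implements $f$. Suppose that each demand $\D_{c_\ell}(v_\ell)$ is a singleton $\{q_\ell\}$, as is the case for almost every $v$. Then
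\[
p_\ell(v,B)=\alpha_\ell\, c_\ell(q_\ell)\qquad\mbox{for every $\ell$ and every $B$.}
\]
If in addition $f$ is unanimous (it selects $a$ whenever $a$ is the unique favorite of every player), then these payments are zero and $f$ is a random dictatorship with free menus.
\end{theorem}

\begin{proof}
By IR and NPT the zero valuation pays zero, so (\ref{eq:env}) applies for fixed $B$. Fix $v_{-\ell}$ and put $u=\sum_{j\ne\ell}\alpha_jq_j$. By (\ref{eq:private}), for each report $x$ of player $\ell$ the chosen lottery is a subgradient of
$\alpha_\ell\max_q\{\ip{x}{q}-c_\ell(q)\}+\ip{x}{u}$.
This function vanishes at $0$, so it equals $U_\ell$. The payment formula follows.

If $f$ is unanimous and $\alpha_\ell>0$, then $a\in\D_{c_\ell}(ta)$ for every $t>0$. Comparison with a free lottery gives $c_\ell(a)\le t$. Hence $c_\ell$ vanishes at every vertex, and so on all of $Q$.\qed
\end{proof}

\section{Examples}\label{sec:ex}

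We first show that the growth condition in Theorems~\ref{thm:linear} and~\ref{thm:split} is sharp.

\begin{theorem}\label{thm:log}
Let $m\ge3$, $n\ge2$ and $\delta>0$. There is a truthful onto mechanism on the unrestricted domain with
\[
0\le p_\ell(v)\le\delta\log(2+|v_\ell|)\qquad\mbox{for all $\ell$ and $v$,}
\]
whose social choice function is not almost everywhere equal to a function of $v_1$ plus a function of $v_{-1}$.
\end{theorem}

The mechanism is explicit. Let $x$ and $y$ be the orthogonal projections of $v_1$ and $v_2$ on the vectors with coordinate sum zero. Let $g(x)$ maximize $\ip{x}{q}+\sum_a\log q_a$ over $Q$. Let $\sigma$ be a smooth probability density supported in $[1/3,2/3]$. For a small $\epsilon>0$, and up to a change in the unit of money,
\begin{equation}\label{eq:log}
f(v)=\frac{g(x)+g(y)}{2}+\epsilon\int\frac{\lambda x+(1-\lambda)y}{1+|\lambda x+(1-\lambda)y|^2}\ \sigma(\lambda)\,d\lambda .
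\end{equation}

Next, each issue does allow the players to interact, even without money.

\begin{proposition}\label{prop:issue}
Let $n\ge2$. The polytope $Q$ has no issue if and only if every truthful onto mechanism with all players constrained has a social choice function that is almost everywhere a sum of one-player terms.
\end{proposition}

\begin{example}
A committee of $k$ out of $d\ge3$ candidates is to be chosen, where $0<k<d$ and values are additive. Each edge of $Q$ exchanges two candidates. A valuation can give these two the same value and still have a unique best committee: place both at the top if $k\ge2$, and both at the bottom if $k=1$. So there are no issues, and in a truthful onto mechanism the constrained players contribute separate additive terms to the membership probabilities. Without the restriction on the size of the committee, every candidate is an issue and can be put to a majority vote.
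\end{example}

\begin{example}
On the unrestricted domain with three players, draw a uniformly random pair of outcomes and hold a majority vote between them. This is truthful without payments and is not of the form (\ref{eq:split}). It is onto for $m=2$, and it is not onto for $m\ge3$. So neither assumption can be dropped from Theorem~\ref{thm:split}.
\end{example}

\section{Appendix: Proofs}

Below, $\Delta$ is the Laplacian, $\partial_w$ is the derivative in direction $w$, and $C$ is a constant that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:ties}}

For part 1 we use induction on the number of players, the case of no players being trivial. By induction, $f$ is measurable in $v_{-\ell}$ for each fixed $v_\ell$. The integrand in (\ref{eq:env}) is monotone in $t$, so $U_\ell$ is a limit of Riemann sums and is measurable in $v_{-\ell}$. It is continuous in $v_\ell$, and hence jointly measurable. The set where its partial derivatives in $v_\ell$ exist is measurable, and has full measure by convexity and Fubini's theorem. On this set $f=\nabla_{v_\ell}U_\ell$.

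For part 2, fix $v_{-\ell}$ such that the inclusion holds for almost every report of player $\ell$. Given $v_\ell$ and $e\in\R^d$, choose such reports $v_\ell+t_ke_k$ with $t_k\downarrow0$ and $e_k\to e$. Monotonicity gives
$\ip{e_k}{f(v)}\le\ip{e_k}{f(v_\ell+t_ke_k,v_{-\ell})}$.
A limit point of these outcomes is some $q\in\D(v)$ with $\ip{e}{f(v)}\le\ip{e}{q}$. As $e$ is arbitrary, $f(v)\in\D(v)$. By Fubini's theorem we can apply this to players $1,\ldots,n$ in turn, each time replacing ``almost every $v_\ell$'' by ``every $v_\ell$''.\qed

\subsection{A Liouville Lemma for Line Integrals}

\begin{lemma}\label{lem:liouville}
Let $w_1,\ldots,w_K$ be unit vectors in $\R^2$, with $K\ge1$. Let $h:\R^2\to\R$ be linear on each component of the complement of the lines $\R w_k$. Let $\varphi,\varphi'$ be smooth convex functions whose derivatives of each positive order are bounded, such that $\varphi-h$ and $\varphi'-h$ are $o(\log|z|)$ as $|z|\to\infty$. Suppose that
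\[
\int_L\Delta\varphi\ \ge\ \int_L\Delta\varphi'\qquad\mbox{in } [0,\infty]
\]
for every line $L$ that is parallel to no $w_k$. Then $W=\varphi-\varphi'$ satisfies
$\Delta\,\partial_{w_1}\cdots\partial_{w_K}W=0$.
\end{lemma}

\begin{proof}
We average the line integrals with nonnegative weights that grow like $\log R$, and show that the result is only $o(\log R)$. Put
\[
\varepsilon=\frac1{2K},\qquad u_\theta=(\cos\theta,\sin\theta),\qquad
\chi(\theta)=\prod_k|\ip{w_k}{u_\theta}|^{1/K}.
\]
The function $\chi$ is $\pi$-periodic, at most $1$, and H\"older continuous with exponent $\varepsilon$. For $z\ne0$ choose $\theta_z$ with $u_{\theta_z}\perp z$, so that $\ip{u_\theta}{z}=\pm|z|\sin(\theta-\theta_z)$.

\smallskip\noindent{\bf Step 1: convergence.}
Let $\omega(z)=\int_0^\pi\chi(\theta)(1+\ip{u_\theta}{z}^2)^{-1}d\theta$, and let ${\rm dist}(z)$ be the distance from $z$ to the lines $\R w_k$. We have $\chi(\theta)\le({\rm dist}(z)/|z|)^\varepsilon+C|\theta-\theta_z|^\varepsilon$. Hence for $|z|\ge1$,
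\[
\omega(z)\le C|z|^{-1-\varepsilon}(1+{\rm dist}(z))^\varepsilon\le C|z|^{-1}.
\]
Consider a disc of radius $s$, and a rescaled bump function that equals $1$ on it and is supported in the doubled disc. One integration by parts shows that the integral of $\Delta\varphi\ge0$ over the disc is $O(s)$. If the doubled disc misses the lines, then $h$ is linear there, and two integrations by parts bound the integral by $C\sup|\varphi-h|$ over the doubled disc.

For large $r$, cover the annulus $r\le|z|\le2r$ by a grid of $O(r^{2/3})$ discs of radius $r^{2/3}$. Only $O(r^{1/3})$ of the doubled discs meet the lines. These discs contribute $O(r^{1/3}r^{2/3}r^{-1-\varepsilon/3})=O(r^{-\varepsilon/3})$ to $\int\omega\Delta\varphi$. The others contribute $O(r^{-1/3}\log r)$. Summing over dyadic $r$ gives $\int\omega\Delta\varphi<\infty$, and likewise for $\varphi'$.

By Fubini's theorem, the line integral $\mu(\theta,s)=\int_{\ip{u_\theta}{z}=s}\Delta W$ converges absolutely for almost every $(\theta,s)$. It is nonnegative by hypothesis. Moreover, if $|\psi(\theta,s)|\le C\chi(\theta)/(1+s^2)$ and $\Psi(z)=\int_0^\pi\psi(\theta,\ip{u_\theta}{z})\,d\theta$, then
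\begin{equation}\label{eq:back}
\int_{\R^2}\Psi\,\Delta W=\int_0^\pi\!\!\int_\R\psi\,\mu\ ds\,d\theta .
\end{equation}

\noindent{\bf Step 2: the weights.}
For $R\ge2$ define
\[
M_R(\xi)=e^{-|\xi|^2}\prod_k\left(\frac{R^2\ip{w_k}{\xi}^2}{1+R^2\ip{w_k}{\xi}^2}\right)^{\varepsilon},\qquad
\psi_R(\theta,s)=\int_\R e^{i\rho s}M_R(\rho u_\theta)\frac{d\rho}{|\rho|}.
\]
Since $2K\varepsilon=1$, the factor $|\rho|$ cancels and $\psi_R=\chi\,q_R$, where
\[
q_R(\theta,s)=R\int_\R e^{i\rho s}e^{-\rho^2}\prod_k\big(1+R^2\rho^2\ip{w_k}{u_\theta}^2\big)^{-\varepsilon}d\rho .
\]
The function $q_R$ is smooth, $\pi$-periodic in $\theta$ and even in $s$. It decays rapidly in $s$, together with its derivatives, uniformly in $\theta$. It is nonnegative, because the identity $(1+x)^{-\varepsilon}=\Gamma(\varepsilon)^{-1}\int_0^\infty t^{\varepsilon-1}e^{-t}e^{-tx}dt$ makes it the Fourier transform of a mixture of Gaussians.

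If $\chi(\theta)>0$, the product in $M_R(\rho u_\theta)$ is $O(R|\rho|)$ for $|\rho|\le1/R$, and is $1-O((R\rho)^{-2})$ for $|\rho|\ge1/R$. Therefore, for each such $\theta$ and each $s$,
\begin{equation}\label{eq:loglimit}
\psi_R(\theta,s)/\log R\to2\qquad\mbox{as } R\to\infty .
\end{equation}

Let $\Psi_R$ correspond to $\psi_R$ as in (\ref{eq:back}), and let $\Theta_R$ be the function with Fourier transform $M_R$. Fourier inversion in polar coordinates gives $\Delta\Psi_R=-(2\pi)^2\Theta_R$.

To bound $\Theta_R$ we use the binomial expansion that relates Riesz and Bessel potentials (\cite{Stein}, Chapter~V):
\[
\left(\frac{t^2}{1+t^2}\right)^\varepsilon=1-\sum_{j\ge1}\frac{\beta_j}{(1+t^2)^j},\qquad
\beta_j>0,\quad\sum_j\beta_j=1,\quad\beta_j=O(j^{-1-\varepsilon}).
\]
The series is the characteristic function of a variable $Z$ that is, with probability $\beta_j$, a sum of $j$ independent standard Laplace variables. By Jensen's inequality, $\mathbb{E}\log(2+|Z|)\le\sum_j\beta_j\log(2+j)<\infty$. Let $N$ be the Gaussian density with transform $e^{-|\xi|^2}$, and let $\nu_k$ be the law of $RZw_k$. Then
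\[
\Theta_R=N*(\delta_0-\nu_1)*\cdots*(\delta_0-\nu_K),
\]
where $\delta_0$ is the unit mass at the origin. Hence $\int|\Theta_R|\le2^K$ and $\int\log(2+|z|)\,|\Theta_R|\le2^K\log R+C$, with $C$ independent of $R$. As $W$ is continuous and $o(\log|z|)$, we obtain
\begin{equation}\label{eq:small}
\int|W\Theta_R|=o(\log R).
\end{equation}

\noindent{\bf Step 3: the line integrals vanish.}
Fix $R$. We have $\Psi_R(z)=O(|z|^{-1})$ by Step~1. We claim that $\nabla\Psi_R(z)=O(|z|^{-1-\varepsilon})$. Indeed,
\[
\nabla\Psi_R(z)=\int_{|\theta-\theta_z|\le\pi/2}V(\theta,\ip{u_\theta}{z})\,d\theta,\qquad
V(\theta,s)=\chi(\theta)\,\partial_sq_R(\theta,s)\,u_\theta .
\]
Since $V$ is odd in $s$, the integral becomes zero if the first argument of $V$ is frozen at $\theta_z$. The error is at most $C\int_\R|t|^\varepsilon(1+|z|^2t^2)^{-1}dt=O(|z|^{-1-\varepsilon})$.

Now multiply $\Psi_R$ by a smooth cutoff at radius $T$ and integrate by parts against $\Delta W$. The terms with derivatives of the cutoff are $O(T^{-\varepsilon}\log T)$. Letting $T\to\infty$, and using (\ref{eq:back}) and (\ref{eq:small}), we get
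\[
\int\!\!\int\psi_R\,\mu=\int W\Delta\Psi_R=o(\log R).
\]
Both $\psi_R$ and $\mu$ are nonnegative. By (\ref{eq:loglimit}) and Fatou's lemma, $\mu=0$ almost everywhere.

\smallskip\noindent{\bf Step 4: conclusion.}
Fix $z_0$. By Fourier inversion in polar coordinates, $(\partial_{w_1}\cdots\partial_{w_K}N)(z-z_0)$ is the function $\Psi$ that corresponds to
\[
\psi(\theta,s)=(2\pi)^{-2}\prod_k\ip{w_k}{u_\theta}\int_\R(i\rho)^K|\rho|\,e^{-\rho^2}e^{i\rho(s-\ip{u_\theta}{z_0})}d\rho .
\]
The product is at most $\chi(\theta)$ in absolute value. The integral is $O(1/(1+s^2))$, by two integrations by parts. So (\ref{eq:back}) applies and gives $(\Delta\partial_{w_1}\cdots\partial_{w_K}W)*N=0$. The first factor is bounded and the transform of $N$ has no zeros, so the first factor vanishes.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

We may assume that $Q$ is not a point. Call $e\in\R^d$ {\it generic} if $\ip{e}{\eta}\ne0$ for all $\eta\in\mathcal{E}$. Every generic vector lies in some $C_a$. For a profile $v$ we write $v+te=(v_1+te,\ldots,v_n+te)$.

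The {\it recession function} of a Lipschitz convex function $U$ is $h(x)=\lim_{t\to\infty}U(tx)/t$. If $U$ is smooth and $h$ is differentiable at $e$, then
\begin{equation}\label{eq:rec}
\nabla U(x+te)\to\nabla h(e)\qquad\mbox{as $t\to\infty$, for every $x$.}
\end{equation}
This holds because the convex functions $e\mapsto U(x+te)/t$ converge pointwise to $h$ (\cite{Rockafellar}, Theorem 24.5). Let $h_\ell(\cdot,v_{-\ell})$ be the recession function of $U_\ell(\cdot,v_{-\ell})$.

\begin{clm}\label{clm:basic}
{\rm (a)} If $e\in C_a$, then $f(v+te)\to a$ as $t\to\infty$, for every $v$.

\noindent{\rm (b)} If $\ell\in S$, then $|U_\ell(v)-h_\ell(v)|\le\bar b(|v_\ell|)$ for all $v$, where $\bar b$ is nondecreasing and $\bar b(r)=o(\log r)$.
\end{clm}

\begin{proof}
Start from any profile $v^0$ and change the reports to $v_j+te$, one player at a time. By monotonicity, each change lowers $\ip{e}{f}$ by at most ${\rm diam}(Q)|v_j-v^0_j|/t$. So $\liminf_t\ip{e}{f(v+te)}\ge\ip{e}{f(v^0)}$. Since $f$ is onto, the right side can be made arbitrarily close to $\ip{e}{a}$. As $a$ is the unique maximizer of $e$, part (a) follows.

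The derivative of $U_\ell(tx,v_{-\ell})/t$ is $p_\ell(tx,v_{-\ell})/t^2$ for almost every $t>0$. So (b) holds with $\bar b(r)=\int_1^\infty b(tr)t^{-2}dt$.\qed
\end{proof}

\noindent{\bf Smoothing.}
Convolve $f$ and each $U_\ell$ with a smooth probability density supported in the unit ball of $(\R^d)^n$, and subtract from the new $U_\ell$ its value at $v_\ell=0$. The new $U_\ell$ is convex in $v_\ell$, and its gradient is the new $f$. Part (a) of Claim~\ref{clm:basic} survives by dominated convergence. Part (b) survives with $\bar b$ increased by a constant, because the bound is uniform in $v_{-\ell}$ and $U_\ell$ is uniformly Lipschitz in $v_\ell$.

Through Claim~\ref{clm:spec} we work with these smoothed functions. All derivatives of $f$ are now bounded. By the Arzel\`a--Ascoli theorem, whenever translates of $f$ converge pointwise, their derivatives converge locally uniformly.

The Jacobian $J_\ell f$ of $f$ with respect to $v_\ell$ is symmetric and positive semidefinite. In general, let $r(x,y)\in\R^d$ be smooth, with symmetric Jacobians $J_xr$ and $J_yr$. Then $\partial_{x_i}\partial_{y_j}r_k$ is symmetric in $i,k$ and in $j,k$, and hence in all three indices. Consequently
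\begin{equation}\label{eq:john}
\partial_{x_i}\partial_{y_j}r=\partial_{x_j}\partial_{y_i}r,\qquad
\partial^y_e\,J_xr=\partial^x_e\,J_yr\quad\mbox{for all } e,
\end{equation}
where a superscript indicates the variable that is differentiated.

The next claim holds for all players, constrained or not.

\begin{clm}\label{clm:linear}
For every $\ell$ and $v_{-\ell}$, the function $h_\ell(\cdot,v_{-\ell})$ is linear on each $C_a$. Its gradient $k^\ell_a(v_{-\ell})$ there satisfies
\[
k^\ell_a(v_{-\ell})=\lim_{t\to\infty}f(v_\ell+te,v_{-\ell})\qquad\mbox{for all $v_\ell$ and all $e\in C_a$.}
\]
If $a$ and $a'$ are adjacent vertices, then $k^\ell_a-k^\ell_{a'}$ is a scalar multiple of $a-a'$.
\end{clm}

\begin{proof}
Take $v_\ell=0$ and put $L_j={\rm tr}\,J_jf\ge0$. By (\ref{eq:john}), the differential form $\sum_jL_j(v_1+t_1e,\ldots,v_n+t_ne)\,dt_j$ on $\R^n$ is closed. Integrate it from $0$ to $(T,\ldots,T)$ in two ways: along the diagonal, and by raising one coordinate at a time, beginning with $t_\ell$. The coefficients are nonnegative, so
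\[
\int_0^TL_\ell(te,v_{-\ell})\,dt\ \le\ \int_0^T\sum_jL_j(v+te)\,dt .
\]
Let $\kappa\ge0$ be smooth with compact support in $C_a$. Multiply by $\kappa(e)$ and integrate by parts in $e$. This gives $\int_0^TI(t)\,dt/t\le\int_0^T\tilde I(t)\,dt/t$, where
\[
I(t)=-\int\ip{\nabla\kappa(e)}{f(te,v_{-\ell})}\,de,\qquad
\tilde I(t)=-\int\ip{\nabla\kappa(e)}{f(v+te)}\,de .
\]
Both functions are $O(t)$ near zero. As $t\to\infty$, Claim~\ref{clm:basic}(a) gives $\tilde I(t)\to0$, and (\ref{eq:rec}) gives $I(t)\to\int\kappa\,d(\Delta h_\ell)$. Dividing by $\log T$ shows that the latter limit is at most zero.

The Hessian of $h_\ell$ is a positive semidefinite matrix of measures, and its trace has just been shown to vanish on $C_a$. So $h_\ell$ is affine on $C_a$, and it is linear there by homogeneity. The limit formula is (\ref{eq:rec}). Finally, the closures of adjacent cones share a relatively open part of $(a-a')^\perp$, and $h_\ell$ is continuous. This gives the last statement.\qed
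\end{proof}

Fix $\ell\in S$, another player $j$, and the reports of all remaining players. Write $x=v_\ell$, $y=v_j$, $U=U_\ell$ and $h=h_\ell$. By Claim~\ref{clm:linear} for player $j$, the limit
\[
G_a(x)=\lim_{\tau\to\infty}U(x,y+\tau e)\qquad(e\in C_a)
\]
exists and does not depend on $y$ or $e$. It is convex, with gradient $k^j_a(x)$. Let $h_a$ be its recession function. Claim~\ref{clm:basic}(b) gives $|U(tx,y)/t-h(x,y)|\le\bar b(t|x|)/t$ uniformly in $y$. We may therefore exchange the limits in $t$ and $\tau$, and obtain
\begin{equation}\label{eq:exchange}
h(x,y+\tau e)\to h_a(x),\qquad|G_a(x)-h_a(x)|\le\bar b(|x|).
\end{equation}
In particular, $h_a$ is linear on every cone $C_{a'}$, with gradient $\lim_\tau k^\ell_{a'}(y+\tau e)$.

Fix a smooth probability density $\zeta$ supported in the unit ball of $\R^d$. Let $H(\cdot,y)=h(\cdot,y)*\zeta$ and $H_a=h_a*\zeta$. Then
\begin{equation}\label{eq:H}
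\nabla_xH(x,y)=\sum_{a}\pi_a(x)\,k^\ell_a(y),\qquad\pi_a={\bf 1}_{C_a}*\zeta,\qquad\sum_a\pi_a=1 .
\end{equation}

Let $\Pi\subseteq\R^d$ be a two-dimensional subspace that is contained in no $\eta^\perp$, $\eta\in\mathcal{E}$. Let $\Delta_\Pi$ be the Laplacian along $\Pi$. Fix a vertex $o$ of $Q$.

\begin{clm}\label{clm:lines}
For every $y$ and every line $L=x+\R e$ with $e\in\Pi$ generic,
\[
\int_L\Delta_\Pi\big(U(\cdot,y)+H_o\big)\ \ge\ \int_L\Delta_\Pi\big(G_o+H(\cdot,y)\big).
\]
\end{clm}

\begin{proof}
Write $X\varphi=\lim_{T\to\infty}\int_{-T}^T\Delta_\Pi\varphi(x+te)\,dt$. For convex $\varphi$ the limit exists in $[0,\infty]$. The gradients $\nabla\pi_a$ vanish outside a bounded part of $L$, so $XH(\cdot,y)$ and $XH_a$ are finite.

Let $r=f-\nabla_xH$. Its Jacobian in $x$ is symmetric. Each $k^\ell_a$ has a symmetric Jacobian in $y$, being a limit of translates of $f$. By (\ref{eq:H}), so does $r$. Hence (\ref{eq:john}) gives
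\begin{multline*}
\int_{-T}^T\big[J_xr(x+te,y+\tau e)-J_xr(x+te,y)\big]dt\\
=\int_0^\tau\big[J_yr(x+Te,y+se)-J_yr(x-Te,y+se)\big]ds .
\end{multline*}
By Claim~\ref{clm:linear}, $r(x\pm Te,\cdot)$ tends to zero as $T\to\infty$, together with its derivatives. So the right side tends to zero. Taking the trace along $\Pi$, we see that $X(U-H)(\cdot,y+\tau e)\in(-\infty,\infty]$ does not depend on $\tau$.

Let $a$ be the vertex with $e\in C_a$, and let $\tau\to\infty$. The nonnegative functions $\Delta_\Pi U(\cdot,y+\tau e)$ converge to $\Delta_\Pi G_a$. Also $XH(\cdot,y+\tau e)\to XH_a$, by (\ref{eq:exchange}) and (\ref{eq:H}). Fatou's lemma gives
\[
X(U-H)(\cdot,y)\ \ge\ X(G_a-H_a).
\]

It remains to replace $a$ by $o$. Let $a',a''$ be any adjacent vertices, with edge direction $\eta$. By Claim~\ref{clm:linear}, the gradient of $G_{a'}-G_{a''}$ is parallel to $\eta$, so this difference is a function of $\ip{\eta}{\cdot}$. The same is then true of $h_{a'}-h_{a''}$, of $H_{a'}-H_{a''}$, and of
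\[
F=(G_{a'}-H_{a'})-(G_{a''}-H_{a''}).
\]
By (\ref{eq:rec}), $\nabla F$ tends to zero at both ends of $L$. Since $F$ is a function of one variable and $\ip{\eta}{e}\ne0$, the fundamental theorem of calculus gives $XF=0$. The edge graph of $Q$ is connected, so $X(G_a-H_a)=X(G_o-H_o)$. Moving the finite terms across the inequality proves the claim.\qed
\end{proof}

For $\eta\in\mathcal{E}$ let $w_\eta$ be a unit vector in $\Pi\cap\eta^\perp$. Put $P=\Delta_\Pi\prod_{\eta\in\mathcal{E}}\partial_{w_\eta}$.

\begin{clm}\label{clm:pde}
$P^xP^yf=0$.
\end{clm}

\begin{proof}
Restrict the convex functions $U(\cdot,y)+H_o$ and $G_o+H(\cdot,y)$ to a translate $x_0+\Pi$. At $x_0+z$, both differ from $h(z,y)+h_o(z)$ by $o(\log|z|)$. This last function is linear on the sectors of $\Pi$ cut out by the lines $\R w_\eta$. By Claim~\ref{clm:lines} and Lemma~\ref{lem:liouville}, $P^x(U-H)=P(G_o-H_o)$ everywhere. Thus $P^x(f-\nabla_xH)$ does not depend on $y$, and $P^y$ annihilates it.

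For adjacent $a,a'$ with edge direction $\eta$, the map $k^\ell_a-k^\ell_{a'}$ is parallel to $\eta$ and has a symmetric Jacobian. So it depends only on $\ip{\eta}{y}$, and $P^y$ annihilates it. By (\ref{eq:H}) and connectivity, $P^y\nabla_xH=P^yk^\ell_o$. This does not depend on $x$, so $P^x$ annihilates it.\qed
\end{proof}

The {\it spectrum} of a bounded function is the support of its distributional Fourier transform. We use two standard facts. If a differential operator with constant coefficients annihilates the function, then its symbol vanishes on the spectrum. If the spectrum lies in a subspace $V$, then the function is invariant under translations by $V^\perp$. (The transform has finite order, so the function is polynomial along $V^\perp$, and it is bounded.)

\begin{clm}\label{clm:spec}
The spectrum of $f$ is contained in the union of the following subspaces of $(\R^d)^n$:
\[
\{\xi:\xi_{-\ell}=0\}\ \ (\ell\in S),\qquad\{\xi:\xi_S=0\},\qquad(\R\eta)^n\ \ (\eta\mbox{ an issue}).
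\]
\end{clm}

\begin{proof}
Let $\xi$ be in the spectrum and outside the subspaces of the first two kinds. Then $\xi_\ell\ne0$ and $\xi_j\ne0$ for some $\ell\in S$ and $j\ne\ell$. By the first identity in (\ref{eq:john}), all of $\xi_1,\ldots,\xi_n$ are multiples of $\xi_\ell$.

Suppose that $\xi_\ell$ is parallel to no $\eta\in\mathcal{E}$. Then $d\ge2$. For a generic plane $\Pi$, the projections of $\xi_\ell$ and $\eta$ on $\Pi$ are linearly independent for each $\eta\in\mathcal{E}$. The symbol of $P$ is then nonzero at $\xi_\ell$ and at $\xi_j$. This contradicts Claim~\ref{clm:pde}, which holds for all reports of the remaining players. So $\xi\in(\R\eta)^n$ for some $\eta\in\mathcal{E}$.

The same argument applies to nearby points of the spectrum. Hence there is a ball around $\xi$ that avoids $\{\xi_\ell=0\}$ and in which the spectrum lies in $(\R\eta)^n$. Take a Schwartz function $\phi$ whose transform is supported in this ball and is nonzero at $\xi$. Then $f*\phi$ is nonzero and is invariant under $(\eta^\perp)^n$.

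If $\eta$ is not an issue, pick $e\in\eta^\perp\cap C_a$ for some $a$. We have $(f*\phi)(v)=\lim_t(f*\phi)(v_\ell+te,v_{-\ell})$. By Claim~\ref{clm:linear} and dominated convergence, this does not depend on $v_\ell$. The spectrum of $f*\phi$ then lies both in $\{\xi_\ell=0\}$ and in the ball, a contradiction.\qed
\end{proof}

The smoothed functions converge to the original $f$ as distributions when the smoothing density concentrates at zero. So Claim~\ref{clm:spec} holds for the original $f$, to which we now return.

We finish with an averaging argument that is familiar from decompositions into periodic functions (compare \cite{LR}). List the subspaces as $V_1,\ldots,V_s$. Average the translates of $f$ over growing balls in $V_1^\perp$, and let $f_1$ be a weak-$*$ limit point in $L^\infty$. Then $f_1$ is invariant under $V_1^\perp$. Let $\phi$ have a smooth transform with compact support disjoint from $V_2\cup\cdots\cup V_s$. Then $f*\phi$ is already invariant under $V_1^\perp$, so $f_1*\phi=f*\phi$. Thus the spectrum of $f-f_1$ lies in $V_2\cup\cdots\cup V_s$.

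Repeating this gives $f=f_1+\cdots+f_s$ almost everywhere, with each $f_i$ bounded and invariant under $V_i^\perp$. The subspaces of the first two kinds give the terms $g_\ell$ and $g_0$.

Let $V_i=(\R\eta)^n$. Then $f_i$ depends only on the numbers $\ip{\eta}{v_j}$, so $(J_jf_i)w=0$ for all $j$ and all $w\perp\eta$. Averaging, limits and subtraction preserve the symmetry of the distributional Jacobians. Hence $\ip{w}{f_i}$ is constant for $w\perp\eta$. After moving a constant vector into $g_0$, we have $f_i=\gamma_\eta\,\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:split}}

Partition the players into blocks: the singletons in $S$, and the complement of $S$ if it is nonempty. There are no issues, so by Theorem~\ref{thm:linear}, $f$ is almost everywhere a sum of one function per block. By Fubini's theorem there is a profile $v^0$ such that each of these functions agrees, almost everywhere and up to a constant, with the restriction of $f$ obtained by fixing the other blocks at $v^0$.

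Let $f_i$ be the restriction for block $i$, with the infimum of each coordinate subtracted. It is truthful with the original payments. Its coordinates are nonnegative and have a constant sum $\alpha_i$. We have $f=z+\sum_if_i$ almost everywhere, for a constant vector $z$.

By Lemma~\ref{lem:ties} with constant correspondences, the infimum and supremum of each coordinate of $f$ and of $f_i$ equal the essential ones. The blocks vary independently, so essential infima add, and so do essential suprema. Since $f$ is onto, each of its coordinates has infimum $0$ and supremum $1$. The infima give $z=0$, and hence $\sum_i\alpha_i=1$. The suprema then show that each coordinate of $f_i$ has supremum $\alpha_i$.

If $\alpha_i>0$, it follows that $g_i=f_i/\alpha_i$ takes values in $Q$ and is onto. It is truthful with the original payments divided by $\alpha_i$, so a constrained player remains constrained. This proves (\ref{eq:split}).

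For the converse, mix the payments with the same weights. The mixture is truthful, and the players in $S$ are constrained. It is onto by Claim~\ref{clm:basic}(a), applied to each term.\qed

\subsection{Proof of Theorem~\ref{thm:private}}

Extend the mechanism to all valuations as in Subsection~\ref{sec:pres}. This preserves IC, BF and NPT. Fix $B$. By BF, every misreport of the valuation alone is affordable, so $(f(\cdot,B),p(\cdot,B))$ is truthful. All players are constrained, and the zero valuation pays zero by IR and NPT.

Theorem~\ref{thm:split}, its proof and Proposition~\ref{prop:menu} give weights $\alpha_j$, menus $c_j$ with $\alpha_jc_j\le B_j$, and choices $g_j$ from these menus such that $f(v,B)=\sum_j\alpha_jg_j(v_j)$ almost everywhere. For a zero weight we take the zero menu. At this stage all of these may depend on $B$.

Let $G_\ell(x)=\max_q\{\ip{x}{q}-c_\ell(q)\}$. Two Lipschitz functions that vanish at zero and have the same gradient almost everywhere are equal. So for almost every $v_{-\ell}$ and every $v_\ell$,
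\begin{equation}\label{eq:U}
U_\ell(v,B)=\alpha_\ell G_\ell(v_\ell)+\sum_{j\ne\ell}\alpha_j\ip{v_\ell}{g_j(v_j)} .
\end{equation}
It follows that $p_\ell(v,B)=\alpha_\ell c_\ell(g_\ell(v_\ell))$ almost everywhere.

Let $B'$ differ from $B$ only in that $B'_\ell<B_\ell$, and mark its weights and menus with primes. Under-reporting is affordable, so $U_\ell(v,B)\ge U_\ell(v,B')$.

Fix an outcome $a$. Choose $v_{-\ell}$ within distance $1$ of $(ta,\ldots,ta)$ such that (\ref{eq:U}) holds for both $B$ and $B'$, and let $t\to\infty$. The menus are bounded, so the choices of the other players tend to $a$. For every $x$ we get
\[
\alpha_\ell G_\ell(x)+(1-\alpha_\ell)\ip{x}{a}\ \ge\ \alpha'_\ell G'_\ell(x)+(1-\alpha'_\ell)\ip{x}{a}\ \ge\ \ip{x}{a}-B'_\ell .
\]
By convex duality, $\alpha_\ell c_\ell(a)=\alpha_\ell\sup_x\{\ip{x}{a}-G_\ell(x)\}\le B'_\ell$. By convexity, $\alpha_\ell c_\ell\le B'_\ell$ on $Q$.

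Thus, for almost every $v$, a player with budget $B'_\ell$ can afford to report $B_\ell$. By IC the two utilities are equal almost everywhere. Taking gradients in $v_\ell$ gives $f(\cdot,B)=f(\cdot,B')$ almost everywhere. The two payments of player $\ell$ then agree almost everywhere as well.

Any two budget profiles are connected by changes of single coordinates. So the representation obtained at one fixed profile holds almost everywhere at every profile. Lemma~\ref{lem:ties} turns this into (\ref{eq:private}) for every $v$. At the fixed profile we have $\alpha_\ell c_\ell\le B_\ell$, and we have shown that $\alpha_\ell c_\ell\le B'_\ell$ for every smaller $B'_\ell\in\mathcal{B}_\ell$. Hence $\alpha_\ell c_\ell\le\inf\mathcal{B}_\ell$.

For the converse, charge $\alpha_\ell c_\ell(g_\ell(v_\ell))$. Conditions IC, BF and NPT are immediate. Each menu contains a free lottery and values are nonnegative, which gives IR. Finally, $g_\ell(ta)\to a$ for every $\ell$, so the mechanism is onto.\qed

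\subsection{Proofs for Section~\ref{sec:ex}}

\noindent{\bf Proof of Theorem~\ref{thm:log}: }
We work in the subspace of vectors with coordinate sum zero. Put $R=1+|x|+|y|$.

The first-order conditions give $g_a(x)=1/(\mu-x_a)$ for a scalar $\mu=\mu(x)$. The largest coordinate of $g(x)$ is at least $1/m$, so $g_a(x)\ge1/(m+2|x|)\ge1/(mR)$ for every $a$. The Jacobian of $g$ is symmetric, and differentiation gives
\[
\ip{w}{Jg(x)\,w}=\min_{t\in\R}\sum_ag_a(x)^2(w_a-t)^2\ \ge\ \frac{|w|^2}{m^2R^2}
\]
for $w$ in the subspace. The same bounds hold for $g(y)$.

Let $\varphi(z)=\frac12\log(1+|z|^2)$ and $z_\lambda=\lambda x+(1-\lambda)y$. The integral in (\ref{eq:log}) is $E(x,y)=\int\nabla\varphi(z_\lambda)\sigma(\lambda)\,d\lambda$. Its two Jacobians are the symmetric matrices $M=\int\nabla^2\varphi(z_\lambda)\,\tilde\sigma(\lambda)\,d\lambda$, with $\tilde\sigma=\lambda\sigma$ and $\tilde\sigma=(1-\lambda)\sigma$. We claim that
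\begin{equation}\label{eq:E}
|E|\le C/R,\qquad\ip{w}{Mw}\ge-C|w|^2/R^2 .
\end{equation}

If $|x-y|\le R/4$, then $1+|z_\lambda|\ge R/4$. Both bounds follow from $|\nabla\varphi|\le C(1+|z|)^{-1}$ and $\|\nabla^2\varphi\|\le C(1+|z|)^{-2}$.

Otherwise let $D=|x-y|>R/4$ and $e=(x-y)/D$. Write $z_\lambda=z^\perp+D(\lambda-\lambda_0)e$ with $z^\perp\perp e$. For any smooth compactly supported $\kappa$,
\begin{equation}\label{eq:kappa}
\Big|\int\nabla\varphi(z_\lambda)\,\kappa(\lambda)\,d\lambda\Big|\le C_\kappa/D .
\end{equation}
Indeed, direct integration bounds the component orthogonal to $e$ by $\pi\|\kappa\|_\infty/D$. The component of $\nabla\varphi(z_\lambda)$ along $e$ is odd in $\lambda-\lambda_0$, so it contributes at most
\[
\frac1D\int_0^\infty|\kappa(\lambda_0+t)-\kappa(\lambda_0-t)|\,\frac{dt}{t}\ \le\ \frac{2\|\kappa'\|_\infty+\|\kappa\|_1}{D}.
\]
Taking $\kappa=\sigma$ bounds $E$. Integration by parts gives $Me=-D^{-1}\int\nabla\varphi(z_\lambda)\tilde\sigma'(\lambda)\,d\lambda$, so $|Me|\le C/D^2$ by (\ref{eq:kappa}). For a unit vector $w\perp e$,
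\[
\partial_w^2\varphi+\partial_e^2\varphi=\frac{2\,(1+|z|^2-\ip{z}{w}^2-\ip{z}{e}^2)}{(1+|z|^2)^2}\ \ge\ 0 .
\]
Hence $\ip{w}{Mw}\ge-\ip{e}{Me}\ge-C/D^2$. Together with the bound on $Me$, this proves (\ref{eq:E}).

For small $\epsilon$, the function (\ref{eq:log}) therefore takes values in $Q$ and has symmetric positive semidefinite Jacobians. In each valuation it is the gradient of a convex function, so it is truthful with the payments determined by (\ref{eq:env}). At $v_1=v_2=ta$ we have $g\to a$ and $E\to0$ as $t\to\infty$, so it is onto.

The payment determined by (\ref{eq:env}) is linear in $f$. For player~1, the rule $g$ has payment $-\sum_a\log(mg_a(x))\le m\log(1+|x|)$. The term $E$ contributes at most $C\log(1+|x|)$, by (\ref{eq:E}). Player~2 is treated in the same way, and the other players pay nothing. So $0\le p_\ell(v)\le C\log(1+|v_\ell|)$. The rescaled mechanism $(f(v/s),\,s\,p(v/s))$ is truthful and onto. For small $s>0$, its payments are at most $Cs\log(1+|v_\ell|/s)\le\delta\log(2+|v_\ell|)$.

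Finally, suppose that $f$ were almost everywhere a function of $v_1$ plus a function of $v_{-1}$. By continuity, $E(x,y)=E(x,y')+E(x',y)-E(x',y')$ for all arguments. Letting $|x'|,|y'|\to\infty$ gives $E=0$ by (\ref{eq:E}). But $E(x,x)=\nabla\varphi(x)\ne0$ for $x\ne0$.\qed

\vspace{0.4cm}

\noindent{\bf Proof of Proposition~\ref{prop:issue}: }
If there is no issue, apply Theorem~\ref{thm:linear}. Now let $\eta$ be an issue. Put $s(a)=1$ if $\ip{\eta}{\cdot}$ is positive on $C_a$, and $s(a)=0$ if it is negative there. Let $\bar a=a-\epsilon s(a)\eta$.

If $a,a'$ are adjacent and $s(a)\ne s(a')$, the common wall of their cones lies in $\eta^\perp$, so $a-a'$ is parallel to $\eta$. Hence, for small $\epsilon>0$, the vector $\bar a-\bar a'$ is a positive multiple of $a-a'$ along every edge. For $e\in C_a$, every vertex is joined to $a$ by an edge path along which $\ip{e}{\cdot}$ increases. So $\bar a$ maximizes $\ip{e}{\cdot}$ among all the points $\bar a'$. By continuity this also holds for $e$ in the closure of $C_a$.

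Let $a(v_1)$ be a favorite vertex of player~1, and define
\[
f(v)=\overline{a(v_1)}+\epsilon\,\eta\cdot{\bf 1}\big[\ip{\eta}{v_\ell}>0\mbox{ for all }\ell\big].
\]
For $e\in C_{a'}$ we have $\ip{e}{f(v)}\le\ip{e}{\bar a'}+\epsilon s(a')\ip{e}{\eta}=\ip{e}{a'}$. Such vectors $e$ are dense, so $f(v)\in Q$. Each of the two terms is truthful without payments. If all players report the same $e\in C_a$, the outcome is $a$, so $f$ is onto. The indicator is not almost everywhere a sum of one-player terms, and so neither is $f$.\qed

\end{document}
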